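# Self-controlled case series with an unmeasured Markov confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-controlled case series (SCCS) design removes time-fixed confounding, but its causal justification requires every time-varying confounder to be measured. We show that a finite-state assumption can replace this requirement. Let the unmeasured confounder be a time-homogeneous Markov chain with at most $d$ states, affected by neither treatment nor events. Its transition matrix and its effects on treatment and outcome may differ arbitrarily between individuals. Suppose that the transition matrices are irreducible and invertible, and that the states are distinguishable and carry positive risk. Then a homogeneous rate ratio for a single dose is identified from cases only, with follow-up of a fixed length. Without homogeneity, the same formula identifies a causal rate ratio with nonnegative weights. Under a relevance condition, we determine the minimax rate in terms of the cohort size and the rarity of the outcome. In the worst case, $d$ hidden states require cases with $d$ recorded occurrences, of which only one has to be an adverse event. Finally, we give an exact test of no effect, based on the parity of the ordering of $d+1$ waiting times. The test remains valid when events alter the hidden state.

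## 1. Introduction

Vaccination is postponed when a person is unwell, and many drugs are started during a flare of disease. In both situations a transient state of health affects the timing of treatment and the risk of an adverse event. That state is seldom recorded. Comparing a person with themselves does not remove it, because the days after treatment then differ systematically from that person's other days.

The SCCS design (Farrington, 1995) has been extended to event-dependent exposure (Farrington et al., 2009), event-dependent observation (Farrington et al., 2011) and particular forms of dependence between events (Farrington and Hocine, 2010; Simpson, 2013). Denz et al. (2026) remove time trends shared by all individuals. Causal interpretations were given by Etiévant et al. (2026) and, for recurrent outcomes and many time points, by Perényi, Piccininni and Stensrud (2026), whose framework is our starting point. None of these results covers an unmeasured confounder that fluctuates within individuals. Iannelli and Ai (2026) analyse the bias that a persistent hidden binary state causes in comparisons of this kind.

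Other literatures do treat hidden time-varying states. Identification results for hidden Markov models concern dynamics shared across the population (Allman et al., 2009; Hu and Shum, 2012). Proximal methods rely on bridge functions and completeness conditions (Miao et al., 2018), and their single-subject versions use a long series (Cui et al., 2026). A case series offers one short record per person, often with very few events. In addition, the frequency, duration and severity of illness vary between people, and an SCCS analysis should leave such time-fixed differences unrestricted.

We allow every individual their own hidden Markov chain, with at most $d$ states and an arbitrary distribution of parameters across the population. We obtain three results.

1. **Identification.** Suppose that the chains are unaffected by treatment and events and satisfy a regularity condition. For a single dose with a risk window of $m$ days, follow-up of $(2d+1)m+3d^3$ days identifies a weighted causal rate ratio from cases only. Under effect homogeneity, this is the rate ratio of the target trial (Theorem 1).
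2. **The cost of hidden states.** Under homogeneity and a relevance condition, a closed-form estimator is minimax rate-optimal. If the daily event probability is of order $\varepsilon$, the effective size of a cohort of $n$ people is $n\varepsilon^d$. A frequent auxiliary marker, such as a primary care visit, restores the usual order $n\varepsilon$ (Theorem 2).
3. **An exact test.** If treatment has no effect on the record, then $d+1$ distinct waiting times in a case's record are equally likely to be in even and in odd order. This needs neither regularity nor homogeneity, and events may change the hidden state (Theorem 3).

Our tools come from the theory of polynomial identities of matrices. Lemma 1 is classical, and absorbing symmetric functions of eigenvalues into an alternating polynomial goes back to the work of Formanek (1972) and Razmyslov (1973); see Rowen (1980). Navascués and Vértesi (2018) used such identities to constrain mixtures of matrix product states, and Navascués (2018) used them to reset unknown quantum systems. Related equations appear in Bray and Morton (2005) and De Lazzari et al. (2022). The principle that linear constraints survive arbitrary mixing also underlies Lake (1987) and Bonhomme (2012). To our knowledge, the causal identification result, the rate and the exact test are new.

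## 2. A motivating target trial

We use the trial of Perényi et al. (2026). Unvaccinated participants are randomised to one dose on day 1 or to no dose. They are followed through a reactogenicity window of known length $m$. Let $Y_k^1$ and $Y_k^0$ indicate an adverse event on day $k$ under the two assignments.

**Definition 1 (Cumulative rate ratio).**
$$
CRR_m=\frac{\sum_{k=1}^m E[Y_k^1]}{\sum_{k=1}^m E[Y_k^0]}.
$$

Randomisation gives the two arms the same distribution of health on day 1. In a case series, health on the day of vaccination is selected by an unknown rule, and its influence fades at a rate that is unknown and specific to the person.

## 3. Data generation

Individuals are independent and identically distributed. Each has time-fixed characteristics $U$, of any dimension, and a time-varying state $L_k$. Neither is measured. Let $A_k$ indicate vaccination on day $k$, with at most one dose per person. Let $V_k=1$ on the day of the dose and the next $m-1$ days, and $V_k=0$ otherwise.

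On each day we record $O_k=(Y_k,W_k)\in\{0,1\}^2$. Here $Y_k$ is the adverse event and $W_k$ is an optional *marker*, such as a visit or a prescription. The choice $W_k\equiv0$ is allowed. We call day $k$ *marked* if $Z_k=\max(Y_k,W_k)$ equals 1.

The order within a day is $(L_k,A_k,O_k)$. Let $\mathcal G_k$ be the full history preceding $O_k$, which includes $U$, $L_k$ and $A_k$. As usual, an intervention on treatment leaves unchanged the conditional laws of the other variables given their full histories. The treatment rule is unrestricted: $A_k$ may depend on $U$, on calendar time, on current and earlier states, and on earlier events and markers.

**Assumption 1 (Markov confounder).** Given $U$, the state takes at most $d$ values, and
$$
P(L_{k+1}=l\mid \mathcal G_k,O_k)=K_U(L_k,l).
$$

**Assumption 2 (Stationarity outside the window).** When $V_k=0$,
$$
P(O_k=o\mid\mathcal G_k)=D_{U,o}(L_k).
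$$

We suppress the subscript $U$ and also regard $D_o$ as a diagonal matrix. The event probability in state $l$ outside the window is denoted by $\lambda(l)$.

Perényi et al. (2026) likewise assume stationary outcomes given $(U,L_k)$, and exclude effects of treatment and events on $L_k$. They take $L_k$ to be measured, with arbitrary dynamics. We take it to be unmeasured, with Markov dynamics.

From now on we consider the people vaccinated during an enrolment period, and relabel the day of the dose as day 1. This day is a stopping time, so both assumptions continue to hold. A person's *record* is $(O_1,\dots,O_t)$. We observe the records of the cases, those with $S_t=\sum_{k\le t}Y_k>0$, and we suppose that $P(S_t>0)>0$.

Given $\mathcal G_1$, the expected numbers of events in the window with and without the dose are
$$
\mu_1=E\Big[\sum_{k=1}^mY_k\,\Big|\,\mathcal G_1\Big],\qquad
\mu_0=\sum_{k=1}^m (K^{k-1}\lambda)(L_1). \tag{1}
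$$

## 4. Identification

We begin with the homogeneity condition that is standard in SCCS analyses.

**Assumption 3 (Homogeneous effect).** There is a constant $\theta>0$ such that $P(Y_k=1\mid\mathcal G_k)=\theta\lambda(L_k)$ when $V_k=1$.

Treatment does not change the law of the hidden chain, so Assumptions 1–3 imply $CRR_m=\theta$. The effect of treatment on markers inside the window is unrestricted.

### 4.1 An alternating contrast

Fix integers $1\le g_0\le m<g_1<\dots<g_d$ with $\sum_jg_j\le t+1$. For a permutation $\pi$ of $\{0,\dots,d\}$, put $k_j=g_{\pi(0)}+\dots+g_{\pi(j-1)}$ and
$$
T_\pi=Y_{k_1}Z_{k_2}\cdots Z_{k_d}.
$$
Day $k_1$ is in the window exactly when $\pi(0)=0$, and the later days never are. Define
$$
N_1=\sum_{\pi(0)=0}\operatorname{sgn}(\pi)T_\pi,\qquad
N_0=-\sum_{\pi(0)\ne0}\operatorname{sgn}(\pi)T_\pi .
$$

**Proposition 1.** Under Assumptions 1–3, $E[N_1]=\theta E[N_0]$. Hence
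$$
CRR_m=\frac{E[N_1\mid S_t>0]}{E[N_0\mid S_t>0]}
$$
whenever the denominator is nonzero.

For $d=1$ this compares a day in the window with a control day. For $d=2$ and $(g_0,g_1,g_2)=(a,b,c)$, it reads
$$
CRR_m=\frac{E[\,Y_a(Z_{a+b}-Z_{a+c})\mid S_t>0\,]}
{E[\,Y_b(Z_{a+b}-Z_{b+c})+Y_c(Z_{b+c}-Z_{a+c})\mid S_t>0\,]}. \tag{2}
$$
No transition probability appears in this formula. Contrasts for different spacings can be pooled with any prespecified weights.

**Remark 1.** The proof uses the number of states only through the fact that $K$ satisfies a polynomial equation of degree $d$. Consider a confounder on an arbitrary state space that keeps its value each day with probability $\rho_U$, and is otherwise redrawn from a distribution depending on $U$. Then $(K-I)(K-\rho_UI)=0$, so (2) also holds for this confounder.

### 4.2 Identification without a relevance condition

The denominator in Proposition 1 can be checked from data, but it may vanish. Individuals can contribute to it with opposite signs, which also prevents a causal interpretation when effects are heterogeneous. The main theorem removes both difficulties.

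**Assumption 4 (Regularity).** Each individual is either *immune*, having no events under any treatment, or *regular*, meaning that

1. $K$ is irreducible and invertible;
2. distinct states $l$ have distinct laws $o\mapsto D_o(l)$;
3. $\lambda(l)>0$ in every state.

Condition 1 holds whenever the chain is an irreducible continuous-time chain observed daily. Without markers, condition 2 says that the states are different levels of risk.

The *order* of a regular individual is the degree of the minimal polynomial of $K$. It is at most $d$, and it equals the number of states when the eigenvalues are distinct. Immune individuals are assigned order 0.

**Theorem 1.** Let $t\ge(2d+1)m+3d^3$. There are explicit functions $\Phi_{0,r},\Phi_{1,r}$ of the record, $r=1,\dots,d$, which depend only on $(d,m)$ and vanish when $S_t=0$, with the following properties under Assumptions 1, 2 and 4.

(i) For every individual of order at most $r$,
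$$
E[\Phi_{a,r}\mid\mathcal G_1]=w_r(U)\,\mu_a,\qquad a=0,1,
$$
where $w_r(U)>0$ if the order is $r$ and $w_r(U)=0$ if it is smaller.

(ii) Let $r^*$ be the largest $r$ with $E[\Phi_{0,r}\mid S_t>0]\ne0$. Then $r^*$ exists and is the largest order having positive probability, and
$$
\frac{E[\Phi_{1,r^*}\mid S_t>0]}{E[\Phi_{0,r^*}\mid S_t>0]}
=\frac{E[w_{r^*}(U)\mu_1]}{E[w_{r^*}(U)\mu_0]}. \tag{3}
$$

(iii) If Assumption 3 also holds, (3) equals $CRR_m$.

The proof is in Appendix A.2. The idea is to run the hidden chain backwards from the control period into the window. This requires $K^{-1}$, which is a polynomial in $K$ whose coefficients differ between people and cannot be estimated from one short record. However, the rest of the record provides unbiased estimates of these coefficients multiplied by a common nonnegative factor, whatever the hidden state. That factor is the weight in (3).

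Only an upper bound on the number of states is needed, and markers are not required. In parts (i) and (ii), the effect may vary with the person, the hidden state and the time since vaccination. In particular, the argument does not use a jump in risk at the end of the window. The estimand (3) then refers to vaccinated people of order $r^*$. With longer follow-up, it can be brought arbitrarily close to their unweighted rate ratio (Remark 3).

**Remark 2.** Invertibility cannot simply be dropped. Take $m=1$, no markers, no effect, and a two-state matrix $K$ with both rows equal to $\nu$. If everyone is vaccinated in state 1, the records have the same law as in a one-state population with $\theta=\lambda(1)/(\nu\lambda)$.

A bound on the number of states is also necessary. Let $K$ be the cyclic shift on $t$ states, started in state 1. Regular individuals of this form, with no treatment effect, can produce any given record with probability arbitrarily close to 1. Their mixtures therefore include every strictly positive law on records.

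## 5. Estimation

Given a sample of $n_c$ cases, let $\hat r$ be the largest $r$ for which the sample mean of $\Phi_{0,r}$ exceeds $n_c^{-1/4}$ in absolute value. The statistics are bounded, so Chebyshev's inequality gives $P(\hat r=r^*)\to1$. By the delta method, the empirical version of (3) is $\sqrt{n_c}$-consistent and asymptotically normal at each fixed population covered by Theorem 1.

These statistics involve many days and can have very large variance. For rare outcomes the contrast in Proposition 1 is more useful, and we now show that its dependence on rarity cannot be improved.

### 5.1 The cost of hidden states

Fix $d,m,t$ and the spacings $g_0,\dots,g_d$. For $0<\varepsilon\le1/4$ and $0\le\eta\le1/2$, put $\zeta=\varepsilon+\eta$. Let $\mathcal P(\varepsilon,\eta,\gamma)$ be the class of populations satisfying Assumptions 1–4 in which

- $\theta\in[1/2,2]$;
- outside the window, the event probability is at most $\varepsilon$ and the marker probability is at most $\eta$, in every state;
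- the relevance condition $|E[N_0]|\ge\gamma\varepsilon\zeta^{d-1}$ holds.

The data are the records of the cases among $n$ vaccinated people. Let $\hat\theta$ be $\sum_iN_{1i}/\sum_iN_{0i}$ truncated to $[1/2,2]$, with value 1 if the denominator is zero.

**Theorem 2.** There is $\gamma_0>0$ such that the following hold for $0<\gamma\le\gamma_0$.

(i) There are constants $0<c<C$, independent of $n,\varepsilon,\eta$, for which
$$
c\min\Big\{1,\frac1{n\varepsilon\zeta^{d-1}}\Big\}
\le\inf_{\tilde\theta}\sup_{\mathcal P(\varepsilon,\eta,\gamma)}E(\tilde\theta-\theta)^2
\le C\min\Big\{1,\frac1{n\varepsilon\zeta^{d-1}}\Big\}.
$$
The estimator $\hat\theta$ attains the upper bound.

(ii) Let $d\ge2$ and let $\zeta$ be sufficiently small. For every $\theta$ in an interval around 1, there is a population in $\mathcal P(\varepsilon,\eta,\gamma)$ with rate ratio $\theta$, such that all these populations give the same probability to each record with between 1 and $d-1$ marked days.

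Part (ii) shows that cases with fewer than $d$ marked days do not identify the effect in general. In particular, an analysis confined to cases with a single event cannot adjust for even a binary hidden state.

Part (i) shows what markers are worth. Without them, the effective sample size is $n\varepsilon^d$. With markers whose frequency stays bounded away from zero, and for which the relevance condition holds, it is $n\varepsilon$. This is the order obtained when there is no time-varying confounding.

## 6. Testing

For testing we can drop regularity and allow events and markers to change the hidden state.

**Assumption 5 (Finite-state untreated process).** Given $\mathcal G_1$, the record that would be observed without vaccination equals $(o_1,\dots,o_t)$ with probability
$$
(M_{o_1}\cdots M_{o_t}\mathbf 1)(L_1).
$$
Here the $M_o$ are nonnegative square matrices of size at most $d$ that depend on $U$ and sum to a stochastic matrix, and $\mathbf 1$ is the vector of ones.

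The entry $M_o(l,l')$ is the probability of recording $o$ and moving from $l$ to $l'$. Assumptions 1 and 2 give the special case $M_o=D_oK$. Assumption 5 also permits an event to start a high-risk episode. Death can be included as an absorbing state, with the remaining days recorded as unmarked.

**Hypothesis 1.** Given $\mathcal G_1$, the record has the same law with and without vaccination.

Without markers, this is implied by the sharp null hypothesis of no effect on the adverse event. If markers are used, the hypothesis covers them as well.

> **Algorithm 1. Parity test**
>
> 1. For each case, list the marked days $k_1<\dots<k_J$, and put $k_0=0$ and $k_{J+1}=t+1$. Compute the gaps $h_j=k_{j+1}-k_j-1$ for $j=0,\dots,J$.
> 2. Retain the case if $J\ge d$ and $h_0,\dots,h_d$ are distinct.
> 3. Compute its parity $\xi=\operatorname{sign}\prod_{0\le i<j\le d}(h_j-h_i)$.
> 4. Let $\mathcal C$ consist of the sequence $(O_{k_1},\dots,O_{k_J})$, the unordered set $\{h_0,\dots,h_d\}$ and the remaining gaps in order. Give the case a weight $\psi$ that is a prespecified function of $\mathcal C$.
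> 5. Compute $Q=\sum_i\psi_i\xi_i$ over the retained cases. Return $p=P^*(|\sum_i\psi_i\xi_i^*|\ge|Q|)$, where the $\xi_i^*$ are independent fair signs.

With unit weights this is a two-sided binomial test.

**Theorem 3.** (i) Under Assumption 5 and Hypothesis 1, the parities of the retained cases are independent fair signs, conditional on their summaries $\mathcal C$. Hence $P(p\le\alpha)\le\alpha$ at every sample size.

(ii) Suppose that there are no markers. Truncate the records at day $\sum_jg_j-1$. Give weight 1 to cases with $J=d$ and $\{h_j+1\}=\{g_j\}$, and weight 0 to the others. For each $\gamma>0$ there is $\varepsilon_0>0$ such that the power tends to 1 along any sequence of populations in $\mathcal P(\varepsilon,0,\gamma)$ with $\varepsilon\le\varepsilon_0$ and $n\varepsilon^d(\theta-1)^2\to\infty$.

(iii) For $\gamma\le\gamma_0$, if $\theta\to1$ and $n\varepsilon^d(\theta-1)^2\to0$, there are populations in $\mathcal P(\varepsilon,0,\gamma)$ with these rate ratios against which every level-$\alpha$ test has limiting power at most $\alpha$.

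The exact test of Perényi et al. (2026) requires all rearrangements of a person's outcomes within a stratum to be equally likely. A persistent hidden state destroys that symmetry, and their simulations show inflated rejection rates under serial dependence. Theorem 3 identifies a part of the symmetry that survives with $d$ states: the even and the odd rearrangements of the gaps still have equal total probability.

## 7. Numerical example

Suppose that a well person falls ill with daily probability 0.02 and an ill person recovers with daily probability 0.08. The event probabilities in the two states are $\lambda_0$ and $11\lambda_0$. Vaccination takes place only on well days. Without a vaccine effect, the event probability on day $k$ is then $\lambda_0(3-2\cdot0.9^{k-1})$.

Take $m=14$ and $t=180$. The average of this probability is $1.898\lambda_0$ in the window and $2.972\lambda_0$ afterwards. The standard comparison of these two periods converges to $0.639\,\theta$. A vaccine with $\theta=1.5$ therefore appears to have rate ratio 0.96.

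Now apply (2) with $(a,b,c)=(14,15,60)$. Let $\Delta_Z\ne0$ be the probability of a marked day when ill, minus that probability when well. Since $K$ has second eigenvalue 0.9 and stationary law $(0.8,0.2)$,
$$
E[N_0]=(0.9^{15}-0.9^{60})\{9P(L_{14}=\text{ill})-0.2\}\lambda_0\Delta_Z\approx0.233\,\lambda_0\Delta_Z .
$$
The denominator is nonzero, and (2) returns 1.5 exactly. These are population values, not simulation results.

## 8. Discussion

Self-control can remove a time-varying confounder that is never observed, even when its dynamics differ from person to person. The information comes from the joint timing of several occurrences in the same record. This is a reason to collect routine health contacts along with adverse events, since in Proposition 1 they can supply all but one of the required occurrences.

The assumptions remain substantive. The bound $d$ must be specified, and the hidden dynamics must be time-homogeneous. Our estimation results exclude effects of the vaccine or the event on the hidden state, which matters for severe events. An unknown calendar trend in the event rate can be accommodated when suitable markers are available (Appendix B).

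We have not optimised constants, the choice of spacings or the required follow-up, and we have not assessed performance on real data. The parity test need not have power against every alternative. Choosing efficient weights for the alternating contrasts is the next step towards applications.

---

# Supplementary Materials

## Appendix A. Proofs

### A.1 Proof of Proposition 1

**Lemma 1.** Let $G,B_1,\dots,B_d$ be square matrices of a common size at most $d$, and let $h_0,\dots,h_d$ be nonnegative integers. Then
$$
\sum_\pi\operatorname{sgn}(\pi)\,G^{h_{\pi(0)}}B_1G^{h_{\pi(1)}}\cdots B_dG^{h_{\pi(d)}}=0 .
$$

*Proof.* The sum is an alternating multilinear function of the $d+1$ matrices $G^{h_0},\dots,G^{h_d}$. By the Cayley–Hamilton theorem, they lie in the span of $I,G,\dots,G^{d-1}$, so they are linearly dependent. ∎

Let $\Lambda=\operatorname{diag}(\lambda)$ and $\Omega=\sum_{o\ne(0,0)}D_o$. Iterated conditioning gives
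$$
E[T_\pi\mid\mathcal G_1]=\theta^{\mathbb I(\pi(0)=0)}
\big(K^{g_{\pi(0)}-1}B_1K^{g_{\pi(1)}-1}\cdots B_dK^{g_{\pi(d)}-1}\mathbf 1\big)(L_1),
$$
with $B_1=\Lambda K$ and $B_2=\dots=B_d=\Omega K$. The final powers of $K$ can be inserted because $K\mathbf 1=\mathbf 1$. Lemma 1 now gives $E[N_1/\theta-N_0\mid\mathcal G_1]=0$. Take expectations. Both statistics vanish when $S_t=0$, so conditioning on being a case divides both means by the same number. ∎

### A.2 Proof of Theorem 1

Fix $r\le d$. The construction below is the same for everyone. We evaluate it for a regular individual of order at most $r$.

**Step 1. Polynomials as statistics.** Take noncommuting letters $z_o$, one for each value $o$ of $O_k$, and put $z=\sum_oz_o$. Identify words in these letters with sequences of daily observations. For a real polynomial $F=\sum_vF_vv$, define the statistic
$$
F^{(k)}=\sum_vF_v\,\mathbb I\{(O_k,\dots,O_{k+|v|-1})=v\}.
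$$
Write $F(M)$ for the matrix obtained by substituting $M_o=D_oK$ for $z_o$. In particular, $z(M)=K$. By Assumptions 1 and 2,
$$
E[F^{(k)}\mid\mathcal G_k]=(F(M)\mathbf 1)(L_k),\qquad k>m. \tag{4}
$$

**Step 2. Symmetric functions of the eigenvalues.** Let $\mathbf v=(v_0,\dots,v_r)$ be a tuple of words. For a commutative polynomial $f=\sum_hf_hx_1^{h_1}\cdots x_r^{h_r}$, put
$$
f[\mathbf v]=\sum_hf_h\,v_0z^{h_1}v_1\cdots z^{h_r}v_r .
$$
Let $\Delta=\sum_\pi\operatorname{sgn}(\pi)\prod_ix_i^{\pi(i)-1}$ be the Vandermonde polynomial, where $\pi$ ranges over the permutations of $\{1,\dots,r\}$.

**Lemma 2.** Let $s$ be a symmetric polynomial in $x_1,\dots,x_r$, and let $p$ be the minimal polynomial of $K$. If $\deg p<r$, then $(s\Delta)[\mathbf v](M)=0$. If $\deg p=r$ and $p$ has roots $\rho=(\rho_1,\dots,\rho_r)$, counted with multiplicity, then
$$
(s\Delta)[\mathbf v](M)=s(\rho)\,\Delta[\mathbf v](M).
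$$

*Proof.* Since $p(K)=0$, the linear map $f\mapsto f[\mathbf v](M)$ vanishes on the ideal generated by $p(x_1),\dots,p(x_r)$. Modulo this ideal, $s\Delta$ has a unique representative of degree less than $\deg p$ in each variable. The ideal is invariant under permutations of the variables, so this representative is antisymmetric. Each of its monomials therefore has $r$ distinct exponents.

If $\deg p<r$, there is no such monomial and the representative is zero. If $\deg p=r$, the representative is $\kappa\Delta$ for a scalar $\kappa$. Division by the monic polynomials $p(x_i)$ shows that $\kappa$ is a polynomial function of $\rho\in\mathbb C^r$. When the $\rho_i$ are distinct, evaluation at $x=\rho$ gives $\kappa=s(\rho)$. By continuity this holds for all $\rho$. ∎

**Step 3. Removing dependence on the hidden state.** Let $e_0=1,e_1,\dots,e_r$ be the elementary symmetric polynomials, and put $q_j=\sum_{i=0}^{r-1-j}(-1)^ie_i$. For symmetric $s$, define
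$$
J_{\mathbf v,s}=\sum_{j=0}^{r-1}z^j\,(q_js\Delta)[\mathbf v],\qquad
H_s=\sum_{\mathbf v}J_{\mathbf v,1}J_{\mathbf v,s}.
$$
The last sum is over all $(r+1)$-tuples of words of length less than $d^2$, including the empty word. If the order is less than $r$, Lemma 2 gives $H_s(M)=0$.

Suppose that the order is $r$. Since $p(1)=0$, polynomial division gives
$$
q(X):=\frac{p(X)}{X-1}=\sum_jq_j(\rho)X^j .
$$
We have $(K-I)q(K)=0$. By irreducibility, every column of $q(K)$ is therefore constant. Multiplying on the left by the stationary row vector $\nu$ shows that $q(K)=q(1)\mathbf 1\nu$. Moreover $q(1)\ne0$, since otherwise $q(K)=0$, contrary to the minimality of $p$.

Put $\kappa_{\mathbf v}=q(1)\,\nu\,\Delta[\mathbf v](M)\mathbf 1$, a real number. By Lemma 2,
$$
J_{\mathbf v,s}(M)\mathbf 1=s(\rho)\,q(K)\,\Delta[\mathbf v](M)\mathbf 1=s(\rho)\kappa_{\mathbf v}\mathbf 1 .
$$
Applying this twice gives
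$$
H_s(M)\mathbf 1=\Gamma\,s(\rho)\,\mathbf 1,\qquad \Gamma=\sum_{\mathbf v}\kappa_{\mathbf v}^2. \tag{5}
$$

**Step 4. Positivity.** We show that $\Gamma>0$ when the order is $r$.

The unital algebra generated by the $M_o$ contains $K$. It contains $K^{-1}$, which is a polynomial in $K$, and hence each $D_o$. These diagonal matrices separate the states, so polynomial interpolation gives each coordinate projection $E_{ll}$. Next, $E_{ll}KE_{l'l'}=K(l,l')E_{ll'}$, where $E_{ll'}$ is a matrix unit. By irreducibility, the algebra contains every matrix unit.

The span of the words of length at most $j$, evaluated at $M$, grows strictly with $j$ until it equals the algebra. It starts with dimension 1, and the algebra has dimension at most $d^2$. Thus words of length less than $d^2$ span all matrices.

The number $\nu\Delta[\mathbf v](M)\mathbf 1$ is multilinear in $v_0(M),\dots,v_r(M)$. It therefore suffices to make it nonzero with arbitrary matrices in these positions. Since $I,K,\dots,K^{r-1}$ are linearly independent, there are entries $(a_i,b_i)$, $i=1,\dots,r$, with
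$$
\det\big[K^{j-1}(a_i,b_i)\big]_{i,j=1}^r\ne0 .
$$
Let $\delta_l$ denote a coordinate vector. Substitute $\mathbf 1\delta_{a_1}^\top$ for $v_0(M)$, then $\delta_{b_i}\delta_{a_{i+1}}^\top$ for $v_i(M)$ when $0<i<r$, and $\delta_{b_r}\delta_1^\top$ for $v_r(M)$. The result is exactly this determinant. Hence some $\kappa_{\mathbf v}$ is nonzero.

**Step 5. Running the chain backwards.** Put $R(X)=\sum_{j=0}^{r-1}(-1)^je_{r-1-j}X^j$, and define symmetric polynomials $s_j$ by
$$
e_r^mR(X)^m=\sum_{j=0}^{m(r-1)}s_jX^j .
$$
For an individual of order $r$, evaluate the coefficients at $\rho$. The equation $p(K)=0$ then reads $KR(K)=e_r(\rho)I$, so
$$
\sum_js_j(\rho)K^{m+j}=e_r(\rho)^{2m}I. \tag{6}
$$
Define
$$
\Phi_{1,r}=\Big(\sum_{k=1}^mY_k\Big)H_{e_r^{2m}}^{(m+1)},\qquad
\Phi_{0,r}=\sum_{k=1}^m\sum_{j=0}^{m(r-1)}Y_{k+m+j}\,H_{s_j}^{(k+m+j+1)} .
$$
Every term contains an event indicator, so both statistics vanish when $S_t=0$.

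Put $w_r=\Gamma e_r(\rho)^{2m}$. This is positive by Step 4 and the invertibility of $K$. Equations (4) and (5) give $E[\Phi_{1,r}\mid\mathcal G_1]=w_r\mu_1$. Using also (6) and (1),
$$
E[\Phi_{0,r}\mid\mathcal G_1]
=\Gamma\sum_{k=1}^m\sum_js_j(\rho)\,(K^{k+m+j-1}\lambda)(L_1)=w_r\mu_0 .
$$
For a regular individual of smaller order, both expectations vanish because $H_s(M)=0$. For an immune individual, both statistics are zero.

**Step 6. Length of follow-up.** We have $j+\deg q_j\le r-1$ and $\deg\Delta=r(r-1)/2$. Hence
$$
\deg H_s\le\deg s+2\Big\{d-1+\frac{d(d-1)}2+(d+1)(d^2-1)\Big\}\le\deg s+3d^3 .
$$
Also $\deg e_r^{2m}=2mr$ and $\deg s_j\le(2r-1)m-j$. Neither statistic therefore uses a day after $(2r+1)m+3d^3$. This completes the proof of (i).

Let $r^*$ be the largest order with positive probability. It is at least 1, because cases occur. By (i), $E[\Phi_{0,r}]=0$ for $r>r^*$. Since $\mu_0>0$ for regular individuals, $E[\Phi_{0,r^*}]=E[w_{r^*}\mu_0]>0$. Dividing the expectations by $P(S_t>0)$ proves (ii). Under Assumption 3, $\mu_1=\theta\mu_0$, which proves (iii). ∎

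**Remark 3.** Let $H_*=H_{e_r^{2m}}$, and let $B$ be the sum of the absolute values of its coefficients. Then $w_r\le B$. Replace each $H_s$ in the definitions of $\Phi_{0,r}$ and $\Phi_{1,r}$ by
$$
B^{-1}H_s\sum_{j=0}^{b-1}(1-H_*/B)^j .
$$
By (5), the weight becomes $1-(1-w_r/B)^b$, and the required follow-up grows linearly in $b$. By dominated convergence, the ratio for $r=r^*$ tends to $E[\mu_1\mid\text{order }r^*]/E[\mu_0\mid\text{order }r^*]$ as $b\to\infty$.

### A.3 Proof of Theorem 2

Constants may depend on $d,m,t$, the spacings and $\gamma$. Write $\iota=\varepsilon\zeta^{d-1}$.

**Upper bound.** Each $T_\pi$ is an indicator with mean at most $2\iota$, so $E[N_0^2]+E[N_1^2]\le C\iota$. Let $\bar N_a$ be the average of $N_a$ over the cohort, to which non-cases contribute zero.

By Chebyshev's inequality, $P(|\bar N_0|<\gamma\iota/2)\le C/(n\iota)$. Outside this event,
$$
|\hat\theta-\theta|\le\frac{2|\bar N_1-\theta\bar N_0|}{\gamma\iota}.
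$$
By Proposition 1, $\bar N_1-\theta\bar N_0$ has mean zero, and its variance is at most $C\iota/n$. Since $|\hat\theta-\theta|\le3/2$ always, the upper bound follows.

**Lower bound.** We construct mixtures whose moments of order less than $d$ do not depend on $\theta$.

*Step 1. Types.* A type $u=(K,\ell,\omega)$ consists of a stochastic $d\times d$ matrix and vectors $\ell,\omega\in[0,1]^d$. The chain starts at $L_1=1$. In state $l$, a day has an event alone with probability $\varepsilon\theta^{V_k}\ell(l)$, has a marker alone with probability $\eta\omega(l)$, and is otherwise unmarked.

Call a type *good* if $K$ is invertible, all entries of $K,\ell,\omega$ are positive, and the entries of $\ell$ are distinct. Good types are regular. They are dense among all types, and those with $\ell=\omega$ are dense among the types with $\ell=\omega$.

A *pattern* $\sigma$ is a set of days $k_1<\dots<k_j$, each labelled as an event or a marker. Write $|\sigma|=j$. Let $a(\sigma)$ be the product of a factor $\varepsilon$ for each event and a factor $\eta$ for each marker. Let $v(\sigma)$ be the number of its events in the window. The probability that a record of type $u$ contains $\sigma$ is
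$$
a(\sigma)\theta^{v(\sigma)}b_\sigma(u),\qquad
b_\sigma(u)=E_u\prod_{i=1}^jf_i(L_{k_i}), \tag{7}
$$
where $f_i$ is $\ell$ or $\omega$ according to the label, and $b_\varnothing=1$.

*Step 2. The functions $b_\sigma$ with $|\sigma|<d$ are linearly independent.* Consider the chain that stays in state $i$ with probability $x_i$ and otherwise moves to $i+1$, with $x_d=1$. For $1\le j\le d$,
$$
P(L_{k_1}=1,\dots,L_{k_j}=j)
=x_1^{k_1-1}\prod_{i=2}^j\Big\{(1-x_{i-1})\sum_{a+b=k_i-k_{i-1}-1}x_{i-1}^ax_i^b\Big\}. \tag{8}
$$
Suppose that a linear combination of the $b_\sigma$ vanishes on all types. On these chains it is then a polynomial identity in $x,\ell,\omega$.

Fix $1\le j<d$ and a label sequence $f_1,\dots,f_j$, and extract the coefficient of $f_1(1)\cdots f_j(j)$. The chain is nondecreasing, so only patterns with exactly this label sequence contribute. Each contributes (8).

Remove the common factor $\prod_{i<j}(1-x_i)$. In the lexicographic order $x_j>\dots>x_1$, the leading monomial of what remains is $\prod_ix_i^{k_i-k_{i-1}-1}$, with $k_0=0$. It determines the days, so these polynomials are linearly independent. Thus all coefficients of nonempty patterns vanish, and then so does that of $b_\varnothing$.

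By continuity, the functions are also linearly independent on the good types. Hence there is a finite set of good types for which the matrix $[b_\sigma(u)]$, with rows $|\sigma|<d$, has full row rank.

*Step 3. A relevant type.* For a type with $\ell=\omega$, Proposition 1 gives $E_u[N_0]=\iota D(u)$, where
$$
D(u)=\sum_{\pi(0)=0}\operatorname{sgn}(\pi)\,E_u\prod_{j=1}^d\ell(L_{k_j})
$$
and the days $k_j$ are those of $T_\pi$.

For the chains of Step 2, extract the coefficient of $\ell(1)\cdots\ell(d)$ using (8), and remove the common factor $x_1^{g_0-1}\prod_{i<d}(1-x_i)$. In the lexicographic order $x_1>\dots>x_{d-1}$, the term for $\pi$ has leading monomial $\prod_{i<d}x_i^{g_{\pi(i)}-1}$. These monomials are distinct, so $D$ is not identically zero. By continuity, there is a good type $u_*$ with $\ell=\omega$ and $D(u_*)\ne0$. Put $\gamma_0=|D(u_*)|/2$.

Add $u_*$ to the finite set from Step 2. Every type satisfies $|E_u[N_0]|\le d!\,\iota$. Choose strictly positive mixture weights $\phi_u(1)$ with the weight of $u_*$ close enough to 1. Then these weights, and all sufficiently close ones, give $|E[N_0]|\ge\gamma_0\iota$ for all $\varepsilon$ and $\eta$.

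*Step 4. Matching moments.* By full row rank, for $\theta$ in a fixed neighbourhood of 1 there are positive weights $\phi_u(\theta)=\phi_u(1)+O(|\theta-1|)$ satisfying
$$
\theta^{v(\sigma)}\sum_u\phi_u(\theta)b_\sigma(u)=\sum_u\phi_u(1)b_\sigma(u),\qquad|\sigma|<d. \tag{9}
$$
The empty pattern ensures that they sum to 1. They do not depend on $\varepsilon$ or $\eta$. The resulting populations belong to $\mathcal P(\varepsilon,\eta,\gamma)$.

Let $P_\theta(\sigma)$ be the probability that the record is exactly $\sigma$, and put $\delta=|\theta-1|$. Inclusion–exclusion expresses $P_\theta(\sigma)$ as a signed sum of the mixed probabilities (7), over patterns $\sigma'$ extending $\sigma$ to further days.

By (9), the terms with $|\sigma'|<d$ do not depend on $\theta$. Each other term changes by at most $C\delta a(\sigma')$, and $a(\sigma')\le a(\sigma)\zeta^{|\sigma'|-|\sigma|}$. Thus
$$
|P_\theta(\sigma)-P_1(\sigma)|\le C\delta\,a(\sigma)\,\zeta^{(d-|\sigma|)_+}.
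$$
Also $P_1(\sigma)\ge c\,a(\sigma)$, because there are finitely many good types and an unmarked day has conditional probability at least $1/4$. Patterns with $a(\sigma)=0$ have probability zero under both laws.

A case record has $a(\sigma)\le\varepsilon\zeta^{|\sigma|-1}$. Summing over case records gives
$$
\sum_\sigma\frac{\{P_\theta(\sigma)-P_1(\sigma)\}^2}{P_1(\sigma)}
\le C\delta^2\sum_\sigma\varepsilon\,\zeta^{|\sigma|-1+2(d-|\sigma|)_+}\le C\delta^2\iota .
$$
The probability of being a non-case is at least $(3/4)^t$ under $P_1$, and it changes by at most $C\delta\iota$. The chi-squared divergence for one cohort member is therefore at most $C\delta^2\iota$. For the whole cohort,
$$
\chi^2\le\exp(Cn\iota\delta^2)-1. \tag{10}
$$
Take $\delta$ to be a sufficiently small constant times $\min\{1,(n\iota)^{-1/2}\}$. The total variation distance between the two data laws is then at most $1/2$. Any estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of them. This proves (i).

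**Part (ii).** For each of the finitely many types, inclusion–exclusion writes the probability of the exact record $\sigma$ as $a(\sigma)B_\theta(\sigma,u)$. Here $B_\theta(\sigma,u)$ is a polynomial in $(\theta,\varepsilon,\eta)$ and equals $\theta^{v(\sigma)}b_\sigma(u)+O(\zeta)$.

Let $B_\theta$ be the matrix with these rows for $1\le|\sigma|<d$, together with a row of ones. For small $\zeta$ and $\delta$, Step 2 shows that it has a uniformly bounded right inverse $B_\theta^+$. Put
$$
\tilde\phi(\theta)=\phi(1)+B_\theta^+(B_1-B_\theta)\phi(1).
$$
These weights equal $\phi(1)+O(\delta)$, so for small $\delta$ they are positive and preserve relevance. They satisfy $B_\theta\tilde\phi(\theta)=B_1\phi(1)$. Hence they sum to 1 and match the required record probabilities. ∎

### A.4 Proof of Theorem 3

(i) Fix a value of $\mathcal C$ for a retained case. Write its marked observations as $o_1,\dots,o_J$, and its first $d+1$ gaps, in increasing order, as $a_0<\dots<a_d$. The compatible records are those with $h_j=a_{\pi(j)}$ for $j\le d$, one for each permutation $\pi$. All have length $t$ and are cases. The record for $\pi$ has parity $\operatorname{sgn}(\pi)$.

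Put $G=M_{(0,0)}$. Given $\mathcal G_1$, this record has probability
$$
\big(G^{a_{\pi(0)}}M_{o_1}G^{a_{\pi(1)}}\cdots M_{o_d}G^{a_{\pi(d)}}f\big)(L_1),
$$
where $f=M_{o_{d+1}}G^{h_{d+1}}\cdots M_{o_J}G^{h_J}\mathbf 1$ does not depend on $\pi$. By Lemma 1, the even and the odd records have equal total probability. This equality persists after averaging over $\mathcal G_1$, so $\xi$ is a fair sign given $\mathcal C$. Individuals are independent, and the weights are functions of their summaries. Thus $p$ is an exact conditional tail probability.

(ii) Let $E_1$ refer to the same population with $\theta$ replaced by 1. For any set of days $\sigma$,
$$
E\prod_{k\in\sigma}Y_k=\theta^{v(\sigma)}E_1\prod_{k\in\sigma}Y_k,\qquad
E_1\prod_{k\in\sigma}Y_k\le\varepsilon^{|\sigma|}.
$$
Set $\psi\xi=0$ for people who are not retained. Then $\psi\xi$ is the signed sum over $\pi$ of $T_\pi\prod_k(1-Y_k)$, where the product is over the other days of the truncated record. By (i), $E_1[\psi\xi]=0$. Expanding the products and subtracting this equality gives
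$$
E[\psi\xi]=(\theta-1)E_1[N_1]+O(|\theta-1|\varepsilon^{d+1}).
$$
By Proposition 1, $E_1[N_1]=E[N_0]$. Hence $|E[\psi\xi]|\ge\gamma|\theta-1|\varepsilon^d/2$ for small $\varepsilon$. Also $E[\psi]\le C\varepsilon^d$.

It follows that $Q/\sqrt{n\varepsilon^d}$ has bounded variance and a mean that diverges in absolute value. The number $n'$ of cases with weight 1 is $O_P(n\varepsilon^d)$. By Hoeffding's inequality, $p\le2\exp\{-Q^2/(2n')\}$, which tends to zero in probability.

(iii) Use the populations in (9) with $\eta=0$. The one with $\theta=1$ satisfies Assumption 5 and Hypothesis 1. By (10), the total variation distance between the two data laws tends to zero. ∎

## Appendix B. An unknown calendar trend

Here $k$ denotes calendar time. We replace Assumptions 2 and 3 by
$$
P(Y_k=1\mid\mathcal G_k)=\beta_k\theta^{V_k}\lambda_U(L_k),\qquad
P(W_k=1\mid\mathcal G_k)=\omega_U(L_k), \tag{11}
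$$
where $\theta>0$ and the $\beta_k>0$ are unknown constants shared by all individuals. The marker is now affected by neither the vaccine nor calendar time.

**Proposition 2.** Suppose that Assumption 1 and (11) hold. For every non-immune individual, let $K$ be irreducible and invertible, let $\lambda$ be positive, and let $\omega$ take distinct values in distinct states. Consider a cohort vaccinated on day $\tau$ and a cohort vaccinated no later than day $\tau-m$, each containing non-immune individuals with positive probability. If both are followed from day $\tau$ for a sufficient number of days, depending only on $d$ and $m$, then their cases identify $\theta$.

*Proof.* We use the central polynomial theorem (Formanek, 1972; Razmyslov, 1973; see Rowen, 1980). For every $j\ge1$, there is a nonconstant multilinear polynomial $F_j$ in noncommuting variables whose values on real $j\times j$ matrices are scalar matrices, not all zero. It vanishes on smaller matrices: embed them in a corner, and note that a scalar matrix with a zero row is zero.

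Use the notation of Appendix A.2 with markers as the only observations, so that $M_1=\operatorname{diag}(\omega)K$ and $M_0=K-M_1$. For a homogeneous polynomial $F$ of degree $h$ and any day $k$,
$$
E[F^{(k)}f(L_{k+h})\mid\mathcal G_k]=(F(M)f)(L_k).
$$
By Step 4 of Appendix A.2 and multiplication by $K$, the nonempty words of length at most $d^2$ span all matrices of a non-immune individual's size.

In one cohort, let $j$ be the largest number of states that non-immune individuals have with positive probability. Substitute a tuple of these words into $F_j$, and call the resulting homogeneous polynomial $F$. Then $F(M)=\kappa(U)I$ for almost every non-immune individual. By multilinearity, and because there are finitely many tuples, some tuple gives $\kappa(U)\ne0$ on a set of non-immune individuals of positive probability.

Let $H=F^{2b}$ have degree $h\ge m$. Then
$$
E[Y_\tau H^{(\tau+1)}]=\theta^{V_\tau}\beta_\tau\,E[\kappa^{2b}\lambda(L_\tau)],\qquad
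E[H^{(\tau)}Y_{\tau+h}]=\beta_{\tau+h}\,E[\kappa^{2b}\lambda(L_\tau)],
$$
where immune individuals contribute zero. Both means are positive and both statistics vanish for non-cases. The cases therefore identify $\theta^{V_\tau}\beta_\tau/\beta_{\tau+h}$.

A suitable $F$ can itself be found from the case distribution. The number $j$ is the largest index for which some tuple makes the first mean nonzero, and any such tuple will do.

Carry this out in each cohort, choosing the powers so that $h$ is the same. The cohort vaccinated on day $\tau$ identifies $\theta\beta_\tau/\beta_{\tau+h}$, and the earlier cohort identifies $\beta_\tau/\beta_{\tau+h}$. Their quotient is $\theta$. All degrees used are bounded in terms of $d$ and $m$. ∎
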